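\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ff}[1]{{\mathbb F}_{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\co}[1]{{\mathcal C}_{#1}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Hardness of decoding toric codes beyond half the minimum distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove limits on how far decoding algorithms for toric codes can be improved. Fix a prime $p$ and a lattice polytope $P\subseteq\R^m$, $m\geq2$, other than a point. Consider the codes of the dilates of $P$ on the full torus in characteristic $p$, with length $n$ and minimum distance $d$. For every constant $c>1$, deciding whether some codeword agrees with a given word in at least $t$ positions is NP-hard under randomized reductions, even when $t\geq c(n-d)$. If $P$ is down-closed and not a cube, as for Reed-Muller codes, the same holds when $n-t\leq(1/2+\varepsilon)d$, for every $\varepsilon>0$. The constant $1/2$ is optimal. Both results also hold for Reed-Solomon codes in odd characteristic, with evaluation points chosen in an exponentially large field. The relative distance of the hard codes tends to $1$ in the first result and to $0$ in the second.
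\end{abstract}

\section{Introduction}

Let $\ff{q}$ be a finite field and $P\subseteq\R^m$ a lattice polytope that fits in a translate of $[0,q-2]^m$. Write $\cL_q(P)$ for the $\ff{q}$-span of the monomials $X_1^{u_1}\cdots X_m^{u_m}$ with $u\in P\cap\Z^m$. Evaluating these polynomials on a set $S\subseteq(\ff{q}^*)^m$ gives the {\em toric code}
\[
\co{P}=\bigl\{(f(x))_{x\in S} : f\in\cL_q(P)\bigr\}.
\]
We denote its length by $n$ and its minimum distance by $d$. Segments give Reed-Solomon codes, and dilates of the standard simplex give Reed-Muller codes. When $m\geq2$ we always take $S$ to be the full torus $(\ff{q}^*)^m$.

Brazitikos, Garefalakis and Tzanaki \cite{BGT} extended the Guruswami-Sudan algorithm \cite{GS} to arbitrary polytopes. Their algorithm lists the polynomials that agree with a received word in at least $t$ positions. For the dilates $\lambda P$ of a full-dimensional polytope, and a large enough multiplicity parameter, it succeeds when
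\begin{equation}\label{eq:BGT}
\frac tn>c_P\left(\frac{\lambda}{q-1}\right)^{\frac1{m+1}},
\end{equation}
where $c_P$ depends only on $P$ \cite[Corollary 4]{BGT}. For the standard simplex $c_P=1$, and if $d=o(n)$ this amounts to about $d/(m+1)$ errors. Other methods do better on special polytopes. Reed-Muller codes can be decoded up to $d/2$ on every product set \cite{KK}, and up to the Johnson radius $n-\sqrt{n(n-d)}$ on $\ff{q}^m$ \cite{PW}. Over prime fields, Reed-Solomon codes of constant rate can even be list decoded up to $d-\varepsilon n$ \cite{BCPZZ}.

One obstacle to further progress is that the list may be too long to write down \cite{JH,AGG}. This does not prevent an algorithm from finding one nearby codeword, or a short description of all of them. We therefore study a weaker task than the reconstruction problem of \cite{BGT}.

\begin{problem}[Polynomial Reconstruction, decision version]\label{prob}
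Given the code $\co{P}$, a word $y:S\to\ff{q}$ and an integer $t$, decide whether some $f\in\cL_q(P)$ agrees with $y$ on at least $t$ points.
\end{problem}

For linear codes given by an arbitrary generator matrix, Dumer, Micciancio and Sudan \cite{DMS} proved randomized NP-hardness at radius $n-t=(1/2+\varepsilon)d$. Much less is known for polynomial codes. For Reed-Solomon codes, Guruswami and Vardy \cite{GV} proved NP-hardness at radius $d-2$ and asked about smaller radii. Gandikota, Ghazi and Grigorescu \cite{GGG} reached $d-\Theta(\log n/\log\log n)$, and Wan and Zhang \cite{WZ} recently reached $d-n^{\alpha}$ for every $\alpha<1/2$. The last two results hold at constant rate and under deterministic reductions. In all three the radius is $(1-o(1))d$, the field has superpolynomial size, and the evaluation set encodes the instance. For full-length codes, Cheng and Wan \cite{CW} gave a reduction from discrete logarithms.

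In this work we fix the polytope $P$ and the characteristic, and we let $\lambda$ and $q$ vary. We prove that Problem~\ref{prob} for $\co{\lambda P}$ is NP-hard under randomized reductions in the following cases.
\begin{enumerate}
\item $m\geq2$, $P$ is not a point, and $t\geq c(n-d)$, for any constant $c>1$ (Theorem~\ref{thm:low}).
\item $P$ is down-closed and not a cube, and $n-t\leq(1/2+\varepsilon)d$, for any $\varepsilon>0$ (Theorem~\ref{thm:high}).
\item $m=1$, the characteristic is odd, and $t$ satisfies either of these restrictions (Theorem~\ref{thm:RS}). Here the reduction chooses $S$ inside an exponentially large field.
\end{enumerate}
The main result is Theorem~\ref{thm:high}. It covers all the examples of dimension at least two that are worked out in \cite{BGT}. For these codes fewer than $d/2$ errors can be corrected in polynomial time \cite{GMR}, so the theorem determines the largest fraction of $d$ that an algorithm can guarantee for all $\lambda$ and $q$. In particular, the constant $1/(m+1)$ above can be raised to $1/2$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no further. Our fields are never prime, and $d/n$ tends to $1$ under the first restriction on $t$ and to $0$ under the second.

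The overall strategy comes from \cite{DMS}: one takes a ball that contains many codewords and maps them randomly onto the possible witnesses of a hard problem. In \cite{DMS} the map and the instance are then written into the generator matrix. For a toric code on the full torus, both must be written into the received word. We also use the rational received words of \cite{CW} and subfield-valued polynomials, as in \cite{GR}. Our use of the trace resembles the additive quotient in \cite{WZ}.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:basic} gives the basic reduction, whose target is a univariate problem in which a few positions carry a list of values. In Section~\ref{sec:toric} the other directions of the torus are used to remove the lists, and Section~\ref{sec:RS} removes them in one variable.

\section{Preliminaries}\label{sec:prelim}

We write $K[X]_{<k}$ for the polynomials of degree less than $k$ over a field $K$. For a finite set $U\subseteq K$ we put $\Lambda_U=\prod_{a\in U}(X-a)$.

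\paragraph{Zeros on the torus}
For $u\in[0,q-2]^m$, let $\Phi(u)=\prod_{j=1}^m(q-1-u_j)$.

\begin{theorem}[Footprint bound \cite{GH}]\label{thm:footprint}
If the leading monomial of a non-zero $f\in\ff{q}[X_1,\ldots,X_m]$ in some monomial order has exponent $u\in[0,q-2]^m$, then $f$ is non-zero on at least $\Phi(u)$ points of $(\ff{q}^*)^m$.
\end{theorem}

We also use the Schwartz-Zippel bound: a non-zero Laurent polynomial supported in a translate of $[0,a]^m$ has at most $ma(q-1)^{m-1}$ zeros in $(\ff{q}^*)^m$.

\paragraph{Traces and split polynomials}
Let $E$ be a subfield of $\ff{q}$, and let $\Tr:\ff{q}[X]\to E[X]$ apply the field trace to each coefficient. Note that $\Tr(A)(b)=\Tr(A(b))$ for $b\in E$.

\begin{prop}\label{prop:trace}
Let $A\in\ff{q}[X]_{<\kappa}$ be non-zero, of degree $\kappa-1-i$. Let $\Gamma$ be the monic divisor of $A$ of largest degree that lies in $E[X]$, and let $j=\deg\Gamma$. For uniformly random $h\in\ff{q}[X]_{<\kappa}$,
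\[
\Pr[\Tr(hA)=0]\leq|E|^{i+j+1-2\kappa}.
\]
\end{prop}
\begin{proof}
Expand $A$ and $h$ in dual bases of $\ff{q}$ over $E$, with coordinates $A_r,h_r\in E[X]_{<\kappa}$. Then $\Tr(hA)=\sum_rh_rA_r$ and $\Gamma=\gcd_r A_r$. The polynomials $A'_r=A_r/\Gamma$ have no common factor. Their largest degree is $a=\kappa-1-i-j$, attained, say, by $A'_1$.

Every $F\in E[X]_{<\kappa+a}$ can be written as $\sum_rh_rA'_r$ with $h_r\in E[X]$. By reducing modulo $A'_1$ we may assume that $\deg h_r<a$ for $r\geq2$. Then $\deg(h_1A'_1)<\kappa+a$, so $\deg h_1<\kappa$. Hence the $E$-linear map $h\mapsto\Tr(hA)$ on $\ff{q}[X]_{<\kappa}$ has rank at least $\kappa+a=2\kappa-1-i-j$.
\end{proof}

\begin{prop}\label{prop:count}
Let $U\subseteq V\subseteq\ff{q}$ with $|U|=e$, let $\Gamma\in\ff{q}[X]$ be monic of degree $j$, and let $0\leq i\leq e-j$. At most $\binom{|V|}{e-i-j}$ subsets $U'\subseteq V$ of size $e$ satisfy
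\[
\Gamma\mid\Lambda_U-\Lambda_{U'}\qquad\text{and}\qquad\deg(\Lambda_U-\Lambda_{U'})<e-i.
\]
\end{prop}
\begin{proof}
Each such $U'$ has a subset $J$ of size $e-i-j$ that contains no root of $\Gamma$. Suppose that $U'$ and $U''$ share such a subset. Then $\Lambda_{U'}-\Lambda_{U''}$ has degree less than $e-i$ and is divisible by $\Gamma\Lambda_J$, which has degree $e-i$. Hence $U'=U''$.
\end{proof}

\paragraph{Formulas and lists of values}
A {\em formula} of size $N$ consists of three-element sets $K_1,\ldots,K_N\subseteq\{1,\ldots,N\}$. It is {\em satisfiable} if there is $z\in\{0,1\}^N$ such that each $K_j$ contains exactly one $i$ with $z_i=1$. Deciding this is NP-complete \cite{Sch}. By repeating clauses and adding unused variables, we may assume that $N$ exceeds any given constant.

A problem is {\em NP-hard under randomized reductions} if an oracle for it lets us decide satisfiability in probabilistic polynomial time with bounded error. A polynomial-time algorithm for such a problem would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

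Reconstruction with several allowed values at each point is known to be NP-hard over large fields \cite{GRS}. We need a version over a field of polynomial size.

\begin{prop}\label{prop:lists}
Let $s>13N$ be a prime power, $E=\ff{s^4}$ and $2Ns\leq K\leq s^3$. Given a formula of size $N$, one can compute in time polynomial in $s$ a set $W\subseteq E^*$ of size $s^2-1+K-2Ns$ and sets $T_b\subseteq E$, $b\in W$, with $1\leq|T_b|\leq s$, such that the formula is satisfiable if and only if some $B\in E[X]_{<K}$ has $B(b)\in T_b$ for all $b\in W$.
\end{prop}
\begin{proof}
First let $K=2Ns$ and $W=\ff{s^2}^*$. Fix $\omega\in\ff{s^2}\setminus\ff{s}$ and write $b=u+\omega v$ with $u,v\in\ff{s}$. Since $b^s=u+\omega^sv$, both $u$ and $v$ are fixed linear combinations of $b$ and $b^s$. Choose a set $\mathcal N=\{\gamma_1,\ldots,\gamma_N\}$ of $N$ elements of $\ff{s}^*$, with Lagrange polynomials $\delta_1,\ldots,\delta_N\in\ff{s}[X]_{<N}$. Put $\alpha_i=\sum_{j:\,i\in K_j}\delta_j$ and
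\[
T_b=\begin{cases}
\{0,\alpha_i(v)\}&\text{if }u=\gamma_i\text{ and }v\notin\mathcal N,\\
\{\delta_i(u):i\in K_j\}&\text{if }v=\gamma_j\text{ and }u\notin\mathcal N,\\
\ff{s}&\text{otherwise.}
\end{cases}
\]
If $z$ satisfies the formula, then $\sum_iz_i\delta_i(u)\alpha_i(v)$ lies in $T_b$ for every $b$. This expression is a polynomial in $b$ of degree at most $(2N-2)s<K$.

Conversely, suppose that $B=\sum_{i<s,\,j<2N}a_{ij}X^{i+sj}$ respects the lists. Since $B(b)=B(b)^s$ on $W$, the polynomials $B$ and $\sum a_{ij}^sX^{j+si}$ agree on $s^2-1$ points. Both have degree less than $s^2-1$, so they are equal, and $a_{ij}=0$ for $i\geq2N$. Therefore $B(u+\omega v)=\Theta(u,v)$ on $\ff{s}^2$, where
\[
\Theta(X,Y)=\sum_{i,j<2N}a_{ij}(X+\omega Y)^i(X+\omega^sY)^j
\]
has total degree less than $4N$. The product $\prod_{i\in K_j}(\Theta(X,\gamma_j)-\delta_i(X))$ has degree less than $12N$ and at least $s-N>12N$ roots. Hence $\Theta(X,\gamma_j)=\delta_{i(j)}(X)$ for some $i(j)\in K_j$. In the same way, $\Theta(\gamma_i,Y)=z_i\alpha_i(Y)$ for some $z_i\in\{0,1\}$. For $i\in K_j$ we get $z_i=\Theta(\gamma_i,\gamma_j)=\delta_{i(j)}(\gamma_i)$, so $z$ satisfies the formula.

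For larger $K$, add to $W$ a set $W'\subseteq E\setminus\ff{s^2}$ of size $K-2Ns$. Give the new points the list $\{0\}$, and multiply each old list $T_b$ by $\Lambda_{W'}(b)$. The polynomials that respect the new lists are exactly the old ones multiplied by $\Lambda_{W'}$.
\end{proof}

\section{Basic Reduction}\label{sec:basic}

Fix a prime $p$ and integers $C\geq5$ and $\ell\geq1$. We are given a formula of size $N\geq\max\{C,\ell\}$. Let $s$ be the least power of $p$ greater than $13N$, let $\kappa$ be an integer with $s^2\leq\kappa<2s^2$, and set
\[
E=\ff{s^4},\qquad q=s^{8C+8},\qquad e=2Cs^2,\qquad g=e-\kappa.
\]
Let $W$ and $T_b$ be given by Proposition~\ref{prop:lists} with $K=2\kappa-1$. Then
\begin{equation}\label{eq:param}
C\kappa<e\leq2C\kappa,\qquad 2e\leq s^3,\qquad 2\kappa\leq|W|\leq3\kappa<g,\qquad e\leq2g.
\end{equation}

We consider the polynomials $R-AG$, where $R$ and $G$ are fixed, of degrees $e$ and $g$, and $A$ ranges over $\ff{q}[X]_{<\kappa}$. Roughly a fraction $1/e!$ of them split into distinct linear factors. We impose the lists $T_b$ only on a random $E$-linear image of $A$. This leaves enough freedom in $A$ for $R-AG$ to split.

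\medskip
\noindent{\bf Algorithm} {\it Basic Reduction}\\
{\bf Input:} A formula and the parameters above.\\
{\bf Output:} Polynomials $G,R$ and lists $L_b\subseteq\ff{q}$, $b\in W$, or nothing.
\begin{enumerate}
\item Draw, uniformly and independently, a monic irreducible $G\in\ff{q}[X]$ of degree $g$, a monic $R\in\ff{q}[X]$ of degree $e$, and polynomials $h\in\ff{q}[X]_{<\kappa}$ and $h_0\in E[X]_{<2\kappa-1}$.
\item If $G\mid R$, or if $h$ has a root in $W$, stop. Otherwise output $G$, $R$ and
\[
L_b=\{x\in\ff{q}:\Tr(h(b)x)+h_0(b)\in T_b\},\qquad b\in W.
\]
\end{enumerate}

The algorithm runs in expected time polynomial in $q$. Since $h(b)\neq0$, the lists satisfy $q/s^4\leq|L_b|\leq q/s^3$. We call $A\in\ff{q}[X]_{<\kappa}$ {\em admissible} if $A(b)\in L_b$ for all $b\in W$.

\begin{theorem}\label{thm:basic}
If the formula is not satisfiable, then no polynomial is admissible. If it is satisfiable, then with probability at least $1/(10e)$ the algorithm produces an output and $R-AG=\Lambda_U$ for some admissible $A$ and some $U\subseteq\ff{q}\setminus E$ of size $e$.
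\end{theorem}
\begin{proof}
If $A$ is admissible, then $\Tr(hA)+h_0\in E[X]_{<2\kappa-1}$ respects the lists $T_b$. This proves the first claim.

Now suppose that $B\in E[X]_{<2\kappa-1}$ respects the lists $T_b$. Put $V=\ff{q}\setminus E$, so that $|V|-e\geq q/2$. For each $U\subseteq V$ of size $e$, let $\cE_U$ be the event that
\[
G\mid R-\Lambda_U\qquad\text{and}\qquad\Tr\left(h\,\frac{R-\Lambda_U}{G}\right)+h_0=B.
\]
If $\cE_U$ occurs and the algorithm does not stop, then $A=(R-\Lambda_U)/G$ is as required. Let $Y$ be the number of events $\cE_U$ that occur. We estimate its first two moments.

For every fixed $G$ and $h$, the event $\cE_U$ has probability $\beta=q^{-g}|E|^{1-2\kappa}$ over the choice of $R$ and $h_0$. By \eqref{eq:param},
\[
\mu:=\mathbb E[Y]=\binom{|V|}{e}\beta\geq\left(\frac q{2e}\right)^eq^{\kappa-e}s^{-8\kappa}
=\frac{s^{8C\kappa}}{(2e)^e}\geq1.
\]

Let $U'\neq U$ and $F=\Lambda_U-\Lambda_{U'}$. If both $\cE_U$ and $\cE_{U'}$ occur, then $G\mid F$ and $\Tr(hF/G)=0$. These two conditions involve only $G$ and $h$. Since $F\neq0$ and $\deg F<2g$, the polynomial $F$ has at most one monic irreducible factor of degree $g$. If it has none, the two events are disjoint. Otherwise, let $i$, $\Gamma$ and $j$ be associated with the cofactor as in Proposition~\ref{prop:trace}. There are at least $q^g/(2g)$ monic irreducible polynomials of degree $g$, so
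\[
\Pr[\cE_U\cap\cE_{U'}]\leq\beta\cdot2gq^{-g}\cdot|E|^{i+j+1-2\kappa}=2g\beta^2|E|^{i+j}.
\]
Moreover, $\Gamma\mid F$, $\deg F=e-1-i$ and $i+j<\kappa$. For given $U$, $i$ and $j$ there are $|E|^j$ choices of $\Gamma$. By Proposition~\ref{prop:count}, each of them arises from at most
\[
\binom{|V|}{e-i-j}\leq\left(\frac{2e}q\right)^{i+j}\binom{|V|}{e}
\]
sets $U'$. Since $2e|E|^2\leq s^{11}\leq q/2$, we obtain
\[
\sum_{U'\neq U}\Pr[\cE_U\cap\cE_{U'}]\leq2g\beta\mu\sum_{i,j\geq0}\left(\frac{2e|E|^2}{q}\right)^{i+j}\leq8g\beta\mu.
\]
Hence $\mathbb E[Y^2]\leq\mu+8g\mu^2\leq9e\mu^2$, and the Cauchy-Schwarz inequality gives $\Pr[Y>0]\geq1/(9e)$. The algorithm stops without output with probability at most $(|W|+1)/q\leq1/(90e)$, and the second claim follows.
\end{proof}

We turn the output into a decoding problem in two ways. Set
\[
\tau=e\quad\text{(low rate)}\qquad\text{or}\qquad\tau=q-1-|W|-e\quad\text{(high rate)},
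\]
and in both cases let $k=\tau-g$. At low rate $k=\kappa$, and at high rate $k+\kappa$ does not depend on $\kappa$. Since $s^2\geq\ell$, in either case we may choose $\kappa$ so that
\begin{equation}\label{eq:lambda}
k-1=\lambda\ell\quad\text{for a positive integer }\lambda.
\end{equation}
Given $y_0:\ff{q}^*\setminus W\to\ff{q}$ and lists $L'_b\subseteq\ff{q}$, we call $f\in\ff{q}[X]_{<k}$ a {\em solution} if it agrees with $y_0$ on $\tau$ points and $f(b)\in L'_b$ for all $b\in W$.

\begin{coro}\label{coro:words}
At either rate, one can compute from the output of the Basic Reduction a word $y_0$ and lists with $1\leq|L'_b|\leq q/s^3$, such that
\begin{enumerate}
\item no $f\in\ff{q}[X]_{<k}$ agrees with $y_0$ on more than $\tau$ points,
\item if the formula is not satisfiable, there is no solution,
\item if the formula is satisfiable, then with probability at least $1/(10e)$ there is an output and it has a solution.
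\end{enumerate}
\end{coro}
\begin{proof}
Note that $G$ has no root in $\ff{q}$. At low rate, take $y_0=R/G$ and $L'_b=L_b$. The points of agreement with $f$ are roots of the monic polynomial $R-fG$ of degree $e$, and Theorem~\ref{thm:basic} applies directly.

At high rate, the set $U$ will be the set of errors. Let $Z=\Lambda_{\ff{q}^*\setminus W}$, which has degree $\tau+e$. Both $R$ and $Z$ are invertible modulo $G$, and $\tau\geq g$. We can therefore find a monic $H$ of degree $\tau$ with $HR\equiv Z\pmod G$, and we take $y_0=H/G$. Since $H-fG$ is monic of degree $\tau$, the first claim holds.

There are exactly $\tau$ agreements if and only if $H-fG=Z/\Lambda_U$ for some $U\subseteq\ff{q}^*\setminus W$ of size $e$. For a given $U$, such an $f$ exists if and only if $H\Lambda_U\equiv Z\pmod G$, that is, if and only if $\Lambda_U=R-AG$ for some $A\in\ff{q}[X]_{<\kappa}$. In that case $f(b)=\varphi_b(A(b))$ for $b\in W$, where
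\[
\varphi_b(x)=\frac1{G(b)}\left(H(b)-\frac{Z(b)}{R(b)-xG(b)}\right),\qquad x\neq\frac{R(b)}{G(b)}.
\]
The map $\varphi_b$ is injective because $Z(b)\neq0$. Take $L'_b=\varphi_b(L_b\setminus\{R(b)/G(b)\})$. Then $f$ is a solution exactly when $A$ is admissible, and Theorem~\ref{thm:basic} applies again.
\end{proof}

If every position is repeated often enough, the lists can be replaced by ordinary received symbols.

\begin{prop}\label{prop:repeat}
Let $\Omega$ be a set of size $M\geq q/s^2$. One can compute a word $\tilde y:\ff{q}^*\times\Omega\to\ff{q}$, with $\tilde y(a,x)=y_0(a)$ for $a\notin W$, and an integer $t_0\geq\tau M$ with the following property. A polynomial $f\in\ff{q}[X]_{<k}$ is a solution if and only if $f(a)=\tilde y(a,x)$ for at least $t_0$ pairs $(a,x)$.
\end{prop}
\begin{proof}
For $b\in W$, let $\nu_b=\lfloor M/|L'_b|\rfloor\geq2$. Let $\tilde y(b,\cdot)$ take each value in $L'_b$ exactly $\nu_b$ times. Fewer than $|L'_b|\leq q/2$ elements of $\Omega$ remain, and we give them distinct values outside $L'_b$. Put $t_0=\tau M+\sum_b\nu_b$. The pairs with $a\notin W$ contribute at most $\tau M$ agreements. Those with $a=b\in W$ contribute at most $\nu_b$, with equality if and only if $f(b)\in L'_b$. So the total reaches $t_0$ exactly when $f$ is a solution.
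\end{proof}

In each of the proofs below, we construct an instance of Problem~\ref{prob} whose answer tells us whether a solution exists. By Corollary~\ref{coro:words}, $O(e)$ independent runs then decide satisfiability with bounded error.

\section{Toric Reduction}\label{sec:toric}

Write $X'=(X_2,\ldots,X_m)$. The repetitions in Proposition~\ref{prop:repeat} will be supplied by the hyperplanes $X_1=a$ of the torus. What has to be shown is that a polynomial gains nothing by using the variables $X'$ in an unintended way. At low rate this holds for every polytope.

\begin{theorem}\label{thm:low}
Let $m\geq2$, let $P\subseteq\R^m$ be a lattice polytope other than a point, let $p$ be a prime and let $c>1$. Problem~\ref{prob} for the codes $\co{\lambda P}$ on the full torus in characteristic $p$ is NP-hard under randomized reductions, even when
\[
t\geq c\,(n-d).
\]
\end{theorem}
\begin{proof}
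An affine automorphism of $\Z^m$ changes the code only by an explicit permutation and scaling of its coordinates. We may thus assume that the segment from the origin to $(\ell,0,\ldots,0)$ is an edge of $P$, for some $\ell\geq1$. This edge is the intersection of $P$ with the first axis. Let $P$ lie in a translate of $[0,\rho]^m$, and fix an integer $C\geq5+cm\rho$.

We use the low rate construction, with $\lambda$ as in \eqref{eq:lambda}. Since $\lambda<\kappa<2s^2$, the polytope $\lambda P$ fits in a translate of $[0,q-2]^m$ for large $N$, in the original coordinates as well. Apply Proposition~\ref{prop:repeat} with $\Omega=(\ff{q}^*)^{m-1}$ and $M=(q-1)^{m-1}$, and take $y=\tilde y$ and $t=t_0$. By the Schwartz-Zippel bound, $n-d\leq m\rho\kappa M$. Hence $t\geq eM>C\kappa M\geq c(n-d)$.

The elements of $\cL_q(\lambda P)$ that do not involve $X'$ are exactly those of $\ff{q}[X_1]_{<k}$. Such an element has at least $t$ agreements with $y$ if and only if it is a solution.

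Any other element is $f=\sum_uf_u(X_1)X'^u$, with $f_u\neq0$ for some $u\neq0$. At most $|W|+\lambda\rho$ elements $a\in\ff{q}^*$ lie in $W$ or are roots of $f_u$. For every other $a$, the Laurent polynomial $f(a,X')-y_0(a)$ is non-zero. It is supported in the projection of $\lambda P$, which contains the origin, so it has at most $(m-1)\lambda\rho(q-1)^{m-2}$ zeros. The number of agreements of $f$ with $y$ is therefore at most
\[
(|W|+m\lambda\rho)M\leq(3+m\rho)\kappa M<eM\leq t.
\]
Thus the instance is positive if and only if a solution exists.
\end{proof}

We call $P\subseteq\R^m_{\geq0}$ {\em down-closed} if it contains the box $[0,v_1]\times\cdots\times[0,v_m]$ whenever it contains $v$. A {\em cube} is a polytope $[0,\ell]^m$ with $\ell\geq0$. At high rate, we place the repetitions on the support of a polynomial in $X'$ that comes from a codeword of minimum weight.

\begin{theorem}\label{thm:high}
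Let $m\geq2$, let $P\subseteq\R^m_{\geq0}$ be a down-closed lattice polytope that is not a cube, let $p$ be a prime and let $\varepsilon>0$. Problem~\ref{prob} for the codes $\co{\lambda P}$ on the full torus in characteristic $p$ is NP-hard under randomized reductions, even when
\[
n-t\leq\left(\tfrac12+\varepsilon\right)d.
\]
\end{theorem}
\begin{proof}
Let $\ell$ be the largest coordinate of a point of $P$. Fix an integer $C\geq\max\{5,2/\varepsilon\}$ and assume that $N\geq\ell^m$. We use the high rate construction, with $\lambda$ as in \eqref{eq:lambda}. Then $\lambda P\subseteq[0,k-1]^m$. Put
\[
D=q-1-\lambda\ell=e+g+|W|+1.
\]
By \eqref{eq:param}, we have $2e\leq D\leq2s^3<(q-1)/\ell^m$.

We first compute $d$. As observed in \cite[Remark 1]{BGT}, the concavity of $\log\Phi$ implies that the minimum of $\Phi$ on $\lambda P$ is attained at $\lambda v$ for a vertex $v$ of $P$. The factor $q-1-\lambda v_j$ equals $D$ if $v_j=\ell$, and is at least $(q-1)/\ell$ otherwise. Some point of $P$ has a coordinate equal to $\ell$, so
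\[
\Phi(\lambda v)\leq D(q-1)^{m-1}<\left(\frac{q-1}{\ell}\right)^m.
\]
Hence $v$ also has such a coordinate, say $v=(\ell,v')$. As $P$ is down-closed and not a cube, another coordinate of $v$ is smaller than $\ell$. It follows that
\[
M:=\prod_{j=2}^m(q-1-\lambda v_j)\geq\frac{q-1}\ell\geq\frac q{s^2}.
\]
Let $w_j$ be monic of degree $\lambda v_j$, with $\lambda v_j$ distinct roots in $\ff{q}^*$, and put $w=\prod_{j\geq2}w_j(X_j)$. Since $P$ is down-closed, $f_0(X_1)w\in\cL_q(\lambda P)$ for all $f_0\in\ff{q}[X_1]_{<k}$. The codeword $w_1(X_1)w$ has weight $DM=\Phi(\lambda v)$, so Theorem~\ref{thm:footprint} gives $d=DM$.

Next we define the instance. Apply Proposition~\ref{prop:repeat} to the set $\Omega$ of the $M$ points of $(\ff{q}^*)^{m-1}$ where $w\neq0$. Let $y(a,x)=\tilde y(a,x)w(x)$ for $x\in\Omega$, and $y(a,x)=0$ otherwise. Define $t$ by $n-t=(q-1)M-t_0$. Then
\begin{equation}\label{eq:radius}
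n-t\leq(e+|W|)M\leq\frac{e+3\kappa}{2e}\,d\leq\left(\tfrac12+\varepsilon\right)d.
\end{equation}
A codeword $f_0(X_1)w$ lies within distance $n-t$ of $y$ if and only if $f_0$ is a solution.

It remains to show that every other $f\in\cL_q(\lambda P)$ is farther away. View $f$ as a polynomial in $X'$ over $\ff{q}[X_1]$, and fix a monomial order on $X'$. Let $f_0\in\ff{q}[X_1]_{<k}$ be the coefficient in $f$ of $X'^{\lambda v'}$, which is the leading monomial of $w$. Then $f_1=f-f_0w$ is a non-zero element of $\cL_q(\lambda P)$. Its leading term is $F(X_1)X'^{u'}$ with $u'\neq\lambda v'$. Put $u_1=\deg F$, so that $u=(u_1,u')\in\lambda P$, and let $M'=\prod_{j\geq2}(q-1-u_j)$.

At least $q-1-u_1-|W|$ elements $a\in\ff{q}^*\setminus W$ have $F(a)\neq0$. For each of them, the restriction of $f-y$ to the hyperplane $X_1=a$ is the polynomial
\[
(f_0(a)-y_0(a))\,w+f_1(a,X').
\]
The leading terms of the two summands cannot cancel, so this polynomial has leading monomial $X'^{\lambda v'}$ or $X'^{u'}$. By Theorem~\ref{thm:footprint}, it is non-zero on at least $\min\{M,M'\}$ points. Now $(q-1-u_1)M\geq DM=d$ and $(q-1-u_1)M'=\Phi(u)\geq d$. The distance from $f$ to $y$ is therefore at least
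\[
(q-1-u_1-|W|)\min\{M,M'\}\geq d-|W|M=(e+g+1)M.
\]
Since $g>|W|$, this exceeds $n-t$ by \eqref{eq:radius}.
\end{proof}

\begin{remark}\label{rem:sharp}
Feng-Rao decoding of primary codes \cite{GMR} corrects, in polynomial time, any number of errors smaller than half the footprint bound $\min_{u\in\lambda P}\Phi(u)$. For a down-closed polytope this bound equals $d$. So the constant $1/2$ in Theorem~\ref{thm:high} cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{remark}

\paragraph{Examples.}
For the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$, we have $d=(q-1-\lambda)(q-1)$. When $d=o(n)$, the bound \eqref{eq:BGT} allows about $d/3$ errors. The best fraction of $d$ that can be guaranteed for all $\lambda$ and $q$ is $1/2$. The truncated boxes, the down-closed hypersimplices and the trapezoids of \cite[Section 3]{BGT} are down-closed and are not cubes, so they have the same threshold.

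\begin{remark}
In Theorems~\ref{thm:low} and~\ref{thm:high}, the code depends only on the size of the formula. Hence arbitrary preprocessing of the code, with output of polynomial size, does not help unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{remark}

\begin{remark}
The proofs allow $C$ to grow, as long as $C\leq N$, and the running time remains polynomial in $q$. For $C=\lceil\sqrt N\rceil$ we have $\log n=\Theta(\sqrt N\log N)$. Suppose that satisfiability of formulas of size $N$ has no randomized algorithm running in time $2^{o(N)}$. Then there is no polynomial-time algorithm even for some $c=\Theta(\log n/\log\log n)$ in Theorem~\ref{thm:low}, or for some $\varepsilon=\Theta(\log\log n/\log n)$ in Theorem~\ref{thm:high}.
\end{remark}

\section{Univariate Reduction}\label{sec:RS}

For $m=1$ there is no second direction in which to repeat a position. The requirement of distinct evaluation points is the obstacle to transferring the result of \cite{GRS} to Reed-Solomon codes, as noted in \cite[Section 1.3]{GGG}. We obtain repetitions from the fibres of a composition of quadratic maps. The next proposition shows that a generic quadratic map creates no new nearby codewords.

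\begin{prop}\label{prop:double}
Let $K$ be an algebraically closed field of odd characteristic, let $V\subseteq K$ have at most $n$ elements, and let $z:V\to K$ and $k\geq1$. For all but at most $12^n$ elements $\theta\in K$, the following holds. If $f\in K[X]_{<2k}$ satisfies $f(x)=z(x^2-\theta)$ for more than $2k$ elements $x$ with $x^2-\theta\in V$, then $f$ is a polynomial in $X^2-\theta$.
\end{prop}
\begin{proof}
Write $f=f_0(X^2-\theta)+Xf_1(X^2-\theta)$ with $f_0,f_1\in K[X]_{<k}$, and select $2k+1$ points of agreement. For $j=1,2$, let $I_j$ be the set of those $a\in V$ that have exactly $j$ selected preimages under $x\mapsto x^2-\theta$, and let $I=I_1\cup I_2$. Then $|I_1|+2|I_2|=2k+1$, so $|I_2|\leq k<|I|$. Consider the homogeneous linear system
\begin{equation}\label{eq:system}
\begin{aligned}
f_0(a)+\xi_af_1(a)&=\eta z(a)&&(a\in I_1),\\
f_0(a)=\eta z(a),\quad f_1(a)&=0&&(a\in I_2),
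\end{aligned}
\end{equation}
whose unknowns are $\eta$ and the coefficients of $f_0$ and $f_1$. Our polynomial solves it with $\eta=1$ and parameters satisfying $\xi_a^2=a+\theta$. There are at most $3^n$ pairs $(I_1,I_2)$. It suffices to show that, for each pair, \eqref{eq:system} with such parameters forces $f_1=0$ for all but $n2^n$ values of $\theta$.

The solutions with $f_1=0$ form a space $\mathcal S_0$ that does not depend on $\xi$. We first find a value of $\xi$ for which there are no other solutions. Extend $I_2$ to a subset of $I$ of size $k$, and interpolate $z$ on it by a polynomial of degree less than $k$. Add one more point of $I$, choosing one where the interpolant differs from $z$ if there is any, and call the resulting set $J$. By construction, $f_0=\eta z$ on $J$ implies $f_0=\eta z$ on $I$. Set $\xi_a=0$ on $I_1\cap J$ and $\xi_a=1$ on $I_1\setminus J$. Then \eqref{eq:system} gives $f_0=\eta z$ on $J$, and hence on $I$. Consequently $f_1$ vanishes on the $k$ points of $I_2\cup(I_1\setminus J)$, so $f_1=0$.

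It follows that some minor $\Psi(\xi)$ of the system, of order $2k+1-\dim\mathcal S_0$, is a non-zero polynomial. Whenever $\Psi(\xi)\neq0$, the solution space is $\mathcal S_0$. Each $\xi_a$ occurs in a single row, so $\Psi$ is multilinear.

Let $T$ be an indeterminate. No non-empty product of distinct elements $a+T$ is a square in $K(T)$. By Kummer theory, the products $\prod_{a\in I'}\sqrt{a+T}$, $I'\subseteq I_1$, are linearly independent over $K(T)$. Hence every factor of
\[
\prod_{\sigma\in\{\pm1\}^{I_1}}\Psi\Bigl(\bigl(\sigma_a\sqrt{a+T}\bigr)_{a\in I_1}\Bigr)
\]
is non-zero. The product is invariant under all changes of sign, so it is a polynomial in $T$, of degree at most $n2^n$. If $\theta$ is not one of its roots, then $\Psi(\xi)\neq0$ whenever $\xi_a^2=a+\theta$ for all $a\in I_1$.
\end{proof}

\begin{theorem}\label{thm:RS}
Let $p$ be an odd prime, $c>1$ and $\varepsilon>0$. Consider Problem~\ref{prob} for Reed-Solomon codes over fields of characteristic $p$ and size $2^{n^{O(1)}}$, with the evaluation set given in the input. It is NP-hard under randomized reductions when $t\geq c(n-d)$, and also when $n-t\leq(1/2+\varepsilon)d$.
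\end{theorem}
\begin{proof}
Take $\ell=1$ and an integer $C\geq\max\{5,c,2/\varepsilon\}$, and apply Corollary~\ref{coro:words} at either rate. Let $M=2^r$ with $q\leq M<2q$, and put $n=(q-1)M$ and $Q=q^n$. Draw $\theta_1,\ldots,\theta_r\in\ff{Q}$ uniformly and independently. Define
\[
\pi_0=X,\qquad\pi_i=\pi_{i-1}(X^2-\theta_i),\qquad S_i=\pi_i^{-1}(\ff{q}^*)\subseteq\ff{Q^{2^i}}.
\]
We stop if $-\theta_i\in S_{i-1}$ for some $i$. Otherwise $S=S_r$ consists of $n$ non-zero elements, with $M$ in each fibre of $\pi_r$. The field $\ff{Q^M}$ and the set $S$ can be constructed in randomized polynomial time.

Identify $S$ with $\ff{q}^*\times\Omega$, where $|\Omega|=M$, so that $\pi_r$ is the first projection. Take $y=\tilde y$ and $t=t_0$ from Proposition~\ref{prop:repeat}, and the Reed-Solomon code of dimension $kM$ on $S$ over $\ff{Q^M}$. At low rate, $t\geq eM>CkM>c(n-d)$. At high rate,
\[
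d>(q-1-k)M=(e+g+|W|)M\geq2eM,
\]
and \eqref{eq:radius} holds as before.

If $f_0$ is a solution, then $f_0\circ\pi_r$ has $t$ agreements with $y$. For the converse, apply Proposition~\ref{prop:double} at step $i$ to the word $y_0\circ\pi_{i-1}$ on $\pi_{i-1}^{-1}(\ff{q}^*\setminus W)$, with $2^{i-1}k$ in place of $k$. These data do not depend on $\theta_i$. So the probability that we stop, or that some $\theta_i$ is exceptional, is at most $r(n+12^n)/Q\leq2^{-n}$.

Assume that neither happens, and let $f$, of degree less than $kM$, have at least $t$ agreements with $y$. At least $(\tau-|W|)M>kM$ of them lie over $\ff{q}^*\setminus W$. Hence $f=f^*(X^2-\theta_r)$, where $f^*$ has degree less than $kM/2$ and more than $kM/2$ agreements with $y_0\circ\pi_{r-1}$. Repeating the argument gives $f=f_0\circ\pi_r$, where $f_0$ has degree less than $k$ and more than $k$ agreements with $y_0$. By interpolation, $f_0$ has coefficients in $\ff{q}$. Proposition~\ref{prop:repeat} now shows that $f_0$ is a solution.

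Thus, except with probability $2^{-n}$, the instance is positive if and only if a solution exists. This error is negligible over the $O(e)$ runs.
\end{proof}

\section{Conclusion}

Assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For the dilates of a down-closed polytope other than a cube, one half is the exact fraction of the minimum distance up to which decoding can be guaranteed in polynomial time. For an arbitrary polytope in $\R^m$, $m\geq2$, other than a point, the agreement required by an efficient decoder cannot be brought down to a constant multiple of $n-d$. Both limits apply even to deciding whether a nearby codeword exists. Our method does not cover prime fields or relative distance bounded away from $0$ and $1$. It also leaves open NP-hardness at radius $(1/2+\varepsilon)d$ for cubes on the full torus, which include the primitive Reed-Solomon codes.

\end{document}
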